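# The Limits of Efficient Disturbance Generation for Controller Verification

Claude

*Autonomous unpublished manuscript*

## Abstract

A stable linear closed loop is driven by a disturbance of bounded amplitude. We ask how close an efficient algorithm can come to the largest possible average quadratic cost. A square wave at the resonant frequency always attains an $8/\pi^2\approx0.81$ fraction of it. We prove that guaranteeing any fraction above $8/9\approx0.89$ is NP-hard. This holds with one input, one output, a finite impulse response, a fixed cost and full knowledge of the system. Under standard complexity assumptions, no efficient generator therefore has low regret against the worst bounded disturbance, and no efficiently checkable certificate has a much better worst-case guarantee than the $H_\infty$ norm. When poles may lie exponentially close to the unit circle, approximation within some constant factor is PSPACE-hard.

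## 1 Introduction

One way to test a controller is to search for the disturbance that hurts it most. Ghai, Snyder, Majumdar and Hazan (2021) pose this search as an online learning problem. They obtain $\sqrt T$ regret against a Euclidean ball of policy parameters, over which quadratic maximization is tractable. Their experiments impose a more physical constraint, a bound on each disturbance, and compare generators with one another. This leaves open how close an efficient generator can get to the true worst case.

We study the most favorable version of that question. The closed loop is linear, time-invariant, stable and known. Under a bound on the disturbance's average power, the worst average cost is the squared $H_\infty$ norm, and a sinusoid attains it. Under the bound $|w_t|\le1$, the worst average cost $J^*$ is the square of the *peak-to-RMS gain*.

There is reason to expect $J^*$ to be easy to approximate. Time invariance diagonalizes the cost. It also lets a generator repeat any good local pattern forever, so a direct encoding of a formula fails: the generator can satisfy one clause again and again.

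**Statement of Contributions.** We show that the problem is nevertheless hard, and that little can be gained over the simplest generator.

- A square wave attains $(8/\pi^2)J^*$ (Proposition 1, which is elementary).
- Guaranteeing $(8/9+\varepsilon)J^*$ is NP-hard for every $\varepsilon>0$, already for scalar finite impulse response (FIR) systems (Theorem 5). This is our main result. It limits both online generators and verification certificates (Corollary 9).
- For general stable scalar systems, approximating $J^*$ within some constant factor is PSPACE-hard (Theorem 10).

Thus, if $\mathrm P\ne\mathrm{NP}$, the best ratio attainable in polynomial time lies in $[8/\pi^2,\,8/9]$. For the RMS output the interval is about $[0.900,\,0.943]$. We do not determine the exact constant.

The proof has two parts. First, a time-invariant cost forces a nearly optimal disturbance to carry a clock, which makes it visit almost every clause of a formula. This gives a small constant gap. Second, a recursive construction enlarges the gap to $8/9$.

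### 1.1 Related Work

**Disturbance generation and system gains.** In the continuous-time table of system gains in Doyle, Francis and Tannenbaum (1992, Chapter 2), the peak-to-power entry is given only as an upper bound. Juditsky, Kotsalis and Nemirovski (2021) give tractable approximations of induced norms, motivated by peak-to-peak specifications. Our results do not conflict with the regret bound of Ghai et al., whose comparator class is different.

**Quadratic maximization and complexity in control.** The maximum of an arbitrary convex quadratic form over a cube can be approximated within $2/\pi$ (Nesterov, 1998), and this is optimal (Briët, Regev and Saket, 2017). That gives hardness when there are many separately bounded inputs, but not for one input and a time-invariant system. Blondel and Tsitsiklis (2000) survey other hardness results in control. Exact problems are known to remain hard under translation invariance, for circulant graphs (Codenotti, Gerace and Vigna, 1998) and for tilings (Gottesman and Irani, 2009). We know of no earlier constant-factor hardness for the scalar peak-to-RMS gain.

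**Techniques.** Sets with distinct differences are used by Codenotti et al., and the associated moment inequalities go back to Rudin (1960). Enforcing equalities along expanders is due to Papadimitriou and Yannakakis (1991). Our amplification uses complete mixability (Wang and Wang, 2011) and accompanying compound Poisson laws (Gnedenko and Kolmogorov, 1954). Representing martingale differences by separated frequency bands is a classical device; see Bourgain (1983).

## 2 Setting and Background

### 2.1 Notation

We write $|\cdot|$ for the norm of a single vector. For functions on a finite set, and for periodic sequences, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are averages over the domain. A *convolution* on a finite abelian group is an operator that commutes with translations. It acts coordinatewise on vector-valued functions, and its eigenvalues are indexed by characters. Irrational coefficients are rounded to inverse-polynomial accuracy, for which all our estimates leave room.

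We repeatedly use the following **penalty principle**. Let $Q$ be Lipschitz and $\Pi\ge0$ on a class of functions. Suppose that every function in the class is within $O(\sqrt\Pi)$ of one at which $\Pi$ vanishes. Then $\sup(Q-\Lambda\Pi)$ exceeds $\sup_{\Pi=0}Q$ by at most $O(1/\Lambda)$.

### 2.2 Setting

The closed loop is
$$x_{t+1}=Ax_t+Cw_t,\qquad y_t=Dx_t,\qquad x_0=0,$$
with rational matrices and $A$ of spectral radius less than one. Let $G$ be its transfer function. Put
$$J_T(w)=\sum_{t=1}^T|y_t|^2,\qquad J^*(G)=\lim_{T\to\infty}\frac1T\max_{|w_t|\le1}J_T(w).$$
By stability, repeating an input of length $T$ changes its cost per period by an amount bounded independently of $T$. Hence the limit exists and equals $\sup\|Gw\|^2$ over periodic inputs with $|w_t|\le1$, where $Gw$ is the steady-state response. A delay does not change $J^*$, so we also allow direct feedthrough. A system is *scalar* if $w_t$ and $y_t$ are.

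### 2.3 The square-wave generator

**Proposition 1.** *For any numbers of inputs and outputs,* $\frac8{\pi^2}\|G\|_\infty^2\le J^*(G)\le\|G\|_\infty^2$.

*Proof.* The upper bound follows from Parseval's identity. Let $\nu$ be a peak frequency and $v$ a top unit right singular vector there. Set $s(\phi)=\operatorname{Re}(ve^{i\phi})$ and $f=s/|s|$. Play $w_t=f(\nu t+\phi)$ with $\phi$ uniform.

After a phase rotation, $v=a+ib$ with $a\perp b$. Concavity of the square root gives $|s(\phi)|\ge|a|^2|\cos\phi|+|b|^2|\sin\phi|$. So the first Fourier coefficient of $f$ satisfies $\operatorname{Re}\,v^*\hat f(1)=\mathbb E|s|\ge2/\pi$. The harmonics $\pm1$ alone contribute expected cost at least $2(2/\pi)^2\|G\|_\infty^2$. ∎

For a scalar input this disturbance is a square wave. An approximate peak frequency can be found efficiently (Boyd, Balakrishnan and Kabamba, 1989).

### 2.4 Results used

A *stochastic formula* $\varphi$ is a 3-CNF formula whose variables have levels in $\{0,\dots,r\}$. For each $i\ge1$, one variable of level $i$ is a *coin*. The coins are independent uniform signs. A strategy sets each other variable of level $i$ as a function of the first $i$ coins. Let $\operatorname{val}(\varphi)$ be the largest expected fraction of satisfied clauses. The case $r=0$ is ordinary Max-3SAT.

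**Theorem 2 (known).** *There are absolute constants $\eta_0>0$ and $d$ such that the following hold.*

1. *For $r=0$, it is NP-hard to distinguish $\operatorname{val}=1$ from $\operatorname{val}\le1-\eta_0$* (Arora and Safra, 1998; Arora et al., 1998).
2. *For general $r$, approximating $\operatorname{val}$ within $\pm\eta_0$ is PSPACE-hard* (Condon, Feigenbaum, Lund and Shor, 1997).
3. *On any finite set one can construct, in polynomial time, $d$ permutations whose average has norm at most $1/2$ on functions of mean zero* (explicit expanders; see Hoory, Linial and Wigderson, 2006).

## 3 Translation-Invariant Quadratic Programs

This section states our two building blocks. The first gives a constant gap for convolutions on a finite group. The second turns such convolutions into scalar systems.

### 3.1 A constant gap

A *scenario* is a finite probability space $\Omega$ with a filtration $\mathcal F_0\subseteq\dots\subseteq\mathcal F_r$, where $\mathcal F_0$ is trivial and $\mathcal F_r$ is discrete. Write $\mathbb E_i$ for the conditional expectations, $\Delta_0=\mathbb E_0$ and $\Delta_i=\mathbb E_i-\mathbb E_{i-1}$. The *coin scenario* is $\{\pm1\}^r$ with its natural filtration. The main theorem needs only $r=0$, where $\Omega$ is a single point.

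**Theorem 3.** *For every $\eta>0$ there is a constant $C_\eta$ with the following property. From $\varphi$ one can compute in polynomial time a product $\Gamma$ of three cyclic groups, of polynomial size, and real symmetric convolutions $F_0,\dots,F_r$ on $\Gamma$ of norm at most $C_\eta$. The form*
$$\mathcal Q(W)=\sum_i\langle\Delta_iW,F_i\Delta_iW\rangle,\qquad W:\Gamma\times\Omega\to\{\pm1\},$$
*is at most $\operatorname{val}(\varphi)+\eta$ in every scenario. It is at least $\operatorname{val}(\varphi)-\eta$ for some $W$ in the coin scenario.*

Appendix A proves this for signals over a fixed finite alphabet. Appendix B reduces the alphabet to $\{\pm1\}$.

### 3.2 From groups to scalar systems

A *group filter* is an operator $\mathcal G=\sum_{g\in\Gamma}G_g(Z)\tau_g$ on functions $W:\Gamma\times\mathbb Z\to\mathbb R$. Here $\tau_g$ translates the first argument, $Z$ delays the second, and each $G_g$ is a stable scalar filter. Define $J^*(\mathcal G)=\sup\|\mathcal GW\|^2$ over periodic $W$ with values in $[-1,1]$.

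**Lemma 4.** *Fix $k$ and $\varepsilon\in(0,1)$. Let $\Gamma$ be a product of $k$ cyclic groups, and let $M\ge1$ bound the total $\ell_1$ norm of the impulse responses of the $G_g$. In time polynomial in $M$, $|\Gamma|$ and the description of $\mathcal G$, one can compute a stable scalar system $G$ with*
$$|J^*(G)^{1/2}-J^*(\mathcal G)^{1/2}|\le\varepsilon,\qquad\|G\|_\infty\le\|\mathcal G\|+\varepsilon.$$
*If the $G_g$ are constants, then $G$ is FIR.*

The proof is in Appendix C.

## 4 Amplification and Main Theorem

**Theorem 5.** *For every $\varepsilon>0$, given a scalar FIR system with $\|G\|_\infty\le1$, it is NP-hard to distinguish*
$$J^*(G)\ge1-\varepsilon\qquad\text{from}\qquad J^*(G)\le\tfrac89+\varepsilon.$$

The constant has a simple source: three real numbers with sum zero cannot have equal nonzero magnitudes. From a satisfying assignment we will tile a group by functions with values in $\{0,\pm1\}$. If the formula is far from satisfiable, every attempt at a tiling has overlaps, uneven amplitude, or triples with sum zero. Recursion makes each of these defects costly.

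Throughout Sections 4.1–4.3, $r=0$.

### 4.1 Two tiles

Let $Y=\mathbb Z_3\times\mathbb Z_2\times\Gamma$, with points $(x,e,g)$. A *line* is a coset of the factor $\mathbb Z_3$.

For $b:\Gamma\to\{\pm1\}$, let $\psi_1^b$ be the indicator of $\{x=(-1)^eb(g)\}$, a set with one point on each line. Let $\psi_0^b$ equal $0$ at that point and $+1,-1$ at the next two points of the line. Then $|\psi_0^b|+|\psi_1^b|=1$, and $\psi_0^b$ sums to zero on every line.

Call a function $\psi$ from $Y$ to a real Hilbert space *admissible* if $|\psi|\in\{0,1\}$ everywhere and its support meets every line.

**Lemma 6.** *There is an absolute constant $\delta>0$ with the following property. From $\varphi$ one can efficiently compute $\Gamma$, a rational $c$, and a real symmetric convolution $H$ on $Y$ with rational eigenvalues $\hat H(s)\in[-1,1]$, such that:*

1. *If $\operatorname{val}(\varphi)=1$, then $\langle\psi_1^b,H\psi_1^b\rangle\ge c$ for some $b$.*
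2. *If $\operatorname{val}(\varphi)\le1-\eta_0$, then $\langle\psi,H\psi\rangle\le c-2\delta$ for every admissible $\psi$.*

*Proof.* Take $F_0$ from Theorem 3 with $\eta=\eta_0/8$. Put $\psi^\pm(x,g)=\psi(x,0,g)\pm\psi(x,1,g)$ and define
$$Q=\tfrac32\langle\psi^-,F_0\psi^-\rangle,\qquad \Pi_1=2\|\psi\|^2-|\mathbb E\psi|^2-\tfrac59,$$
$$\Pi_2=\langle\psi(\cdot,0,\cdot),\psi(\cdot,1,\cdot)\rangle+\|\psi^+-\mathbb E_g\psi^+\|^2.$$
At $\psi_1^b$ both penalties vanish and $Q=\langle b,F_0b\rangle$.

Let $\psi$ be admissible, with support $B$ of density $\beta\in[1/3,1]$. For independent uniform points $t,t'$,
$$\Pi_1=(\beta-\tfrac13)(\tfrac53-\beta)+\tfrac12\mathbb E\big[1_B(t)1_B(t')|\psi(t)-\psi(t')|^2\big].$$
So $\psi$ is within $O(\sqrt{\Pi_1})$ of $v1_{B'}$, where $v$ is a unit vector and $B'$ has exactly one point on each line.

For such a function, each $g$ selects two elements of $\mathbb Z_3$, one for each $e$. Changing a fraction $O(\Pi_2)$ of the $g$ makes the two elements distinct and their unordered pair constant. Up to translation, the result is $v\psi_1^b$ for some $b$.

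Apply the penalty principle first to $\Pi_2$ and then to $\Pi_1$. For suitable constants $\Lambda_1,\Lambda_2$, every admissible function satisfies
$$Q-\Lambda_2\Pi_2-\Lambda_1\Pi_1\le\max_b\langle b,F_0b\rangle+2\eta.$$
The values in the two cases are therefore at least $1-\eta$ and at most $1-5\eta$. Move the constant term into the threshold, rescale, and round. ∎

### 4.2 The recursive construction

Fix an integer $m$. For $\lambda\in\{0,1\}^m$, let $S_\lambda$ be the set of characters $s=(s_1,\dots,s_m)$ of $Y^m$ such that
$$s_i\text{ is nontrivial on }\mathbb Z_3\text{ whenever }\lambda_i=0,\qquad\sum_i\lambda_i\hat H(s_i)\ge m(c-\delta).\tag{1}$$

Let $\Gamma_0=\mathbb Z_2$, and let $V_0$ be the space of real functions on it with mean zero. Put
$$\Gamma_{k+1}=Y^m\times\Gamma_k^{\{0,1\}^m}.$$
Let $V_{k+1}$ consist of the real functions
$$X=\sum_\lambda X_\lambda(t,y_\lambda)\tag{2}$$
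in which every $X_\lambda(t,\cdot)$ lies in $V_k$ and every $X_\lambda(\cdot,y)$ has Fourier support in $S_\lambda$.

Each $V_k$ is translation-invariant. We regard its elements as random variables. They are symmetric, because translating all copies of $\Gamma_0$ changes their sign. Given $t$, the summands in (2) are independent.

**Lemma 7.** *If $\operatorname{val}(\varphi)=1$, there is a function $f_K:\Gamma_K\to\{\pm1\}$ whose projection onto $V_K$ has squared norm at least $1-Ke^{-m\delta^2/2}$.*

*Proof.* Take $b$ from Lemma 6 and put $\psi_\lambda(t)=\prod_i\psi^b_{\lambda_i}(t_i)$. The supports of these functions partition $Y^m$.

The numbers $|\hat\psi_\lambda(s)|^2$ form a probability distribution on pairs $(\lambda,s)$, under which the $(\lambda_i,s_i)$ are independent. The first condition in (1) always holds, and $\mathbb E[\lambda_i\hat H(s_i)]\ge c$. By Hoeffding's inequality, $s\in S_\lambda$ with probability $p\ge1-e^{-m\delta^2/2}$.

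Let $f_0$ be the nontrivial character of $\mathbb Z_2$, and set
$$f_{k+1}=\sum_\lambda\psi_\lambda(t)f_k(y_\lambda).$$
These functions take values $\pm1$. Since $f_k$ has mean zero, each summand is orthogonal to all functions of $(t,y_{\lambda'})$ with $\lambda'\ne\lambda$. Each step therefore multiplies the squared norm of the projection by $p$. ∎

### 4.3 Soundness

**Lemma 8.** *For every $\varepsilon\in(0,1)$ there is an integer $K$, independent of $m$ and $\varphi$, such that if $\operatorname{val}(\varphi)\le1-\eta_0$, then*
$$\mathbb E\big[2|X|-X^2\big]\le\tfrac89+O(\varepsilon)\qquad\text{for all }X\in V_K.$$

*Proof.* Call a random variable of finite variance *mixable* if three copies of it can be coupled to have sum zero. A sum of independent mixable variables is mixable.

If $z_1+z_2+z_3=0$, Cauchy–Schwarz against the centered vector of signs gives $\sum|z_i|\le(\frac83\sum z_i^2)^{1/2}$. Hence
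$$\mathbb E\big[2|Z|-Z^2\big]\le\tfrac89\qquad\text{for mixable }Z.\tag{3}$$

**A potential.** A *$k$-family* is a finite list of independent variables $Z,X^1,\dots,X^n$. We require that $Z$ be mixable and that each $X^j$ have the law of an element of $V_{k'}$ for some $k'\ge k$. Put
$$U=Z+\sum_jX^j,\qquad a_j=\mathbb E(X^j)^2,\qquad\theta(a)=e^{-2a-a^2}.$$
The *score* of the family is
$$\mathbb E\big[2|U|-U^2\big]+\varepsilon\prod_j\theta(a_j).$$
The function $\theta$ is strictly convex and Lipschitz on $[0,\infty)$.

Let $\Phi_k$ be the supremum of the scores of $k$-families. This sequence is nonincreasing and lies in $[0,2]$. It suffices to bound $\Phi_K$. By the pigeonhole principle, for some $k<K$ there is a $(k+1)$-family with
$$\text{score}\ge\Phi_k-3/K.\tag{4}$$
Fix this family, and take $K\ge3$. Since $\Phi_k\ge0$, (4) gives $\mathbb EU^2\le9$. Therefore $\sum_j a_j\le9$ and $\prod_j\theta(a_j)\ge e^{-99}$.

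**Case 1: every $a_j\le\varepsilon^4$.** Let $\phi_j$ be the characteristic function of $X^j$, which is real. Replace $\sum_jX^j$ by the compound Poisson variable with characteristic function $\prod_je^{\phi_j-1}$.

This variable has the same variance. It also has the law of $Y_1-Y_2$ for independent, identically distributed $Y_i$. The cyclic differences of $Y_1,Y_2,Y_3$ show that it is mixable. Moreover,
$$\Big|\prod_j\phi_j(u)-\prod_je^{\phi_j(u)-1}\Big|\le\tfrac12\sum_j(1-\phi_j(u))^2\le\tfrac98\varepsilon^4u^4.$$
By the identity
$$\mathbb E|U|=\frac2\pi\int_0^\infty\frac{1-\operatorname{Re}\mathbb Ee^{iuU}}{u^2}\,du,$$
the replacement changes $\mathbb E|U|$ by $O(\varepsilon)$. Now (3) and (4) give
$$\Phi_K\le\Phi_k\le\tfrac89+O(\varepsilon)+3/K,$$
which proves the claim when $K\ge1/\varepsilon$.

**Case 2: $a:=a_1>\varepsilon^4$, after relabeling.** We show that this is impossible for large $K$. Below, $o(1)$ tends to zero as $K\to\infty$, at a rate depending only on $\varepsilon$.

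*Step 1: the amplitude is even and the tiles do not overlap.* Expand $X^1$ as in (2). Put
$$e_\lambda(t)=\|X_\lambda(t,\cdot)\|^2,\qquad e=\sum_\lambda e_\lambda,\qquad N=e^2-\sum_\lambda e_\lambda^2,$$
so that $\mathbb Ee=a$. For each $t$, replacing $X^1$ by the variables $X_\lambda(t,\cdot)$ gives a $k$-family. Averaged over $t$, the first term of the score is unchanged. Also,
$$\prod_\lambda\theta(e_\lambda)=\theta(e)\exp(N)\ge\theta(e)(1+N).$$
The average score is at most $\Phi_k$, so (4) implies
$$\big(\mathbb E\theta(e)-\theta(a)\big)+\mathbb E[\theta(e)N]=o(1).$$
Both terms are nonnegative. Strict convexity shows that $e-a\to0$ in probability, and hence
$$\mathbb E|e-a|=2\,\mathbb E(a-e)_+=o(1).$$
It follows that $N\to0$ in probability as well.

Fix a coordinate $i\le m$. Write $X^1=X_{(0)}+X_{(1)}$, grouping the summands by the value of $\lambda_i$. Let $e_{(0)}$ and $e_{(1)}$ be their conditional variances given $t$. Since $2e_{(0)}e_{(1)}\le N$, their minimum tends to zero in probability. It is at most $e$, so it also tends to zero in mean. With $B=\{t:e_{(1)}\ge e_{(0)}\}$, we obtain
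$$\mathbb E\,|e_{(1)}-a1_B|=o(1).\tag{5}$$

*Step 2: $B$ meets almost every line.* Call a line in the $i$th factor of $Y^m$ *empty* if it misses $B$. Let $\tau$ be the fraction of empty lines. Draw $t$ and form a $k$-family as follows.

- If the line through $t$ is not empty, replace $X^1$ as in Step 1.
- If it is empty, delete $X^1$ and add to $Z$ an independent copy of $X_{(0)}$ conditioned on that line.

By (1), $X_{(0)}$ sums to zero along the line, so the added variable is mixable.

The mixture of these families has the law of $U$ with $X_{(1)}$ discarded on empty lines. By (5), the discarded part has $L_2$ norm $o(1)$. The average first term of the score therefore changes by $o(1)$.

In the second term, the factor $\theta(a)$ is replaced on average by at least $(1-\tau)\theta(a)+\tau-o(1)$. So (4) gives $\tau(1-\theta(a))=o(1)$. Since $a>\varepsilon^4$, we get $\tau=o(1)$.

*Step 3: contradiction.* Regard $\psi^{(i)}=X_{(1)}/\sqrt a$ as a Hilbert-valued function of $t$. Normalize it on $B$, set it to zero elsewhere, and insert a unit vector on each empty line. This changes it by $o(1)$ in $L_2$. The result is admissible in coordinate $i$, for every value of the other coordinates.

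Let $H_i$ denote $H$ acting in coordinate $i$. Lemma 6 gives, uniformly in $i$,
$$\langle\psi^{(i)},H_i\psi^{(i)}\rangle\le c-2\delta+o(1).$$
But Parseval's identity and (1) give
$$\sum_i\langle\psi^{(i)},H_i\psi^{(i)}\rangle=\frac1a\sum_\lambda\sum_{s\in S_\lambda}\|\hat X_\lambda(s,\cdot)\|^2\sum_i\lambda_i\hat H(s_i)\ge m(c-\delta).$$
These bounds are incompatible for large $K$. ∎

*Proof of Theorem 5.* Choose $K$ by Lemma 8. Then choose $m$ so that $Ke^{-m\delta^2/2}\le\varepsilon$. Both are constants, so $\Gamma_K$ has polynomial size and boundedly many cyclic factors.

The orthogonal projection $P$ onto $V_K$ is a real convolution, and we can compute it by listing its characters. If $\varphi$ is satisfiable, Lemma 7 gives $J^*(P)\ge1-\varepsilon$.

If $\operatorname{val}(\varphi)\le1-\eta_0$ and $|W|\le1$, then $X=PW$ satisfies
$$\|X\|^2=2\langle W,X\rangle-\|X\|^2\le\mathbb E\big[2|X|-X^2\big]\le\tfrac89+O(\varepsilon).$$
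Apply Lemma 4 with $M=|\Gamma_K|$, round the coefficients, and divide the filter by $1+2\varepsilon$. Rescaling $\varepsilon$ finishes the proof. ∎

### 4.4 Consequences

An FIR system of length $N$ is a shift register. After a diagonal change of basis with condition number at most $4$, its state matrix has norm $1-1/N$. So the systems of Theorem 5, with the zero controller, satisfy the assumptions of Ghai et al., and their complexity parameter $\mathcal L$ is $O(N)$.

**Corollary 9.** *Fix $\varepsilon>0$.*

1. *Unless $\mathrm{NP}=\mathrm{RP}$, no randomized generator with $|w_t|\le1$ and polynomial time per round guarantees*
$$\mathbb E\,J_T\ge\big(\tfrac89+\varepsilon\big)\max_{|w_t|\le1}J_T(w)-\operatorname{poly}(\mathcal L)\,T^{1-\varepsilon}.$$
2. *Unless $\mathrm{NP}=\mathrm{coNP}$, no sound system of polynomial-size, efficiently checkable certificates always proves an upper bound on $J^*$ of at most $(9/8-\varepsilon)J^*$.*

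*Proof.* Use Theorem 5 with a much smaller $\varepsilon$.

For the first claim, these systems satisfy $\max J_T=TJ^*\pm\operatorname{poly}(N)$. Run the generator for a sufficiently large polynomial $T$, and compare $J_T/T$ with $8/9+\varepsilon/2$. In the low case the threshold is never exceeded. In the high case it is exceeded with constant probability.

For the second claim, the certificates would be short proofs that an instance is in the low case. ∎

By comparison, Proposition 1 shows that the bound $\|G\|_\infty^2$ is never loose by more than a factor $\pi^2/8$.

**Theorem 10.** *There is $\varepsilon_0>0$ such that approximating $J^*$ within a factor $1-\varepsilon_0$ is PSPACE-hard for stable scalar systems given by rational state-space matrices.*

The proof, in Appendix D, gives each coin of a stochastic formula its own time scale.

## 5 Conclusions

Replacing a power bound on the disturbance by an amplitude bound turns a tractable verification problem into one that is hard even to approximate. No nonlinearity, time variation or uncertainty about the system is needed. In the worst case, the RMS guarantee of a square wave can be improved by less than five percent, unless $\mathrm P=\mathrm{NP}$.

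Two questions remain. The first is whether $8/\pi^2$ is the exact threshold; our amplification stops at $8/9$ because it uses three-term relations. The second is whether PSPACE-hardness also holds at the ratio $8/9$.

## Appendix A. Encoding a formula with a clock

An *invariant form* is an expression $\sum_i\langle\Delta_if,F_i\Delta_if\rangle$ in which the $F_i$ are convolutions, possibly with matrix-valued kernels. For a function $a$ with values in a finite alphabet $\Sigma$, write $\mathbf a=(1_{a=\alpha})_{\alpha\in\Sigma}$.

**Lemma 11.** *For every $\eta>0$ there is a finite alphabet $\Sigma$ such that Theorem 3 holds for functions $a:\Gamma\times\Omega\to\Sigma$, with an invariant form in $\mathbf a$ and with two cyclic factors.*

*Proof.* **Labels.** Index the literal occurrences by $u\in\mathbb Z_n$, three per clause. Let $v(u)$ be the variable and $\epsilon(u)$ the sign of occurrence $u$. For $0\le u<n$ put
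$$\kappa(u)=\sum_{i=1}^4u^i(4n^4)^{i-1},\qquad p=(4n^4)^4,\qquad\chi_u(y)=e^{2\pi i\kappa(u)y/p}.$$
A product of four of these characters determines the first four power sums of its indices. It therefore determines the indices as a multiset.

It follows that
$$\|h\|_2\le O(\|h\|_1)\qquad\text{for }h\in\operatorname{span}\{\chi_u\bar\chi_{u'}\}.\tag{6}$$
To see this, first let $h=\sum_{u\ne u'}h_{uu'}\chi_u\bar\chi_{u'}$. A term of $\mathbb E|h|^4$ survives only if its conjugated indices are a rearrangement of its unconjugated ones. Each of the 24 rearrangements contributes at most a product of traces, each involving at least two copies of $(|h_{uu'}|)$ or its transpose. Thus $\|h\|_4^4\le24\|h\|_2^4$. Adding a constant term and applying Hölder's inequality gives (6).

**Operators.** Let $\Gamma=\mathbb Z_n\times\mathbb Z_p$, with points $(t,y)$. Let $f[t,u]$ be the coefficient of $\chi_u$ in $f(t,\cdot)$, and let $P_u$ project onto that frequency. We use boundedly many permutations $\pi_j$ of the occurrences:

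- The identity $\pi_0$.
- $d$ *clock* permutations. Each applies an expander permutation to the clause and advances the position in the clause cyclically. They have no fixed points.
- $d$ *variable* permutations, which act as an expander on the occurrences of each variable.
- Three *clause* permutations, the cyclic rotations within clauses.

Define the contractive convolutions
$$(U_jf)(t,y)=\sum_uf[t+\pi_ju-u,\ \pi_ju]\,\chi_{\pi_ju}(y).$$
Their key property is that
$$f(t,y)=\phi(t)\chi_t(y)\quad\Longrightarrow\quad(U_jf)(t,y)=f(\pi_jt,y).\tag{7}$$
Put $N=\sum_u\epsilon(u)P_u$. If $v(u)$ has level $i$, let $R_u=\Delta_i$ when it is a coin and $R_u=\mathbb E_i$ otherwise.

**The objective.** A letter consists of a $q$th root of unity $c_j$ for every $j$, a sign $\sigma$, and a sign $\sigma_j$ for each clause permutation. Let $D_j$ project onto the frequencies $\{\chi_{\pi_ju}\bar\chi_u\}_u$. Let $\rho^2$ be the sum of the squared norms of these residuals:

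1. $c_j-U_jc_0$, for every $j$.
2. $c_0-\mathbb E_0c_0$.
3. $(I-D_j)(c_j\bar c_0)$, for clock permutations.
4. $\sigma-\mathbb E_y\sigma$.
5. $\sigma c_j-U_j(\sigma c_0)$, for variable permutations.
6. $\sigma_jc_j-U_jN(\sigma c_0)$, for clause permutations.
7. $\sigma c_0-\sum_uP_uR_u(\sigma c_0)$.

Each residual is linear in $\mathbf a$. The objective
$$\Pr[\text{some }\sigma_j=+1]-\Lambda\rho^2$$
is therefore an invariant form, with norm bounded in terms of $q$ and $\Lambda$.

**Completeness.** Let $\xi$ be the assignment produced by an optimal strategy. Set
$$c_j=\chi_{\pi_jt}(y),\qquad\sigma=\xi_{v(t)},\qquad\sigma_j=\epsilon(\pi_jt)\,\xi_{v(\pi_jt)}.$$
By (7), all residuals vanish. Rounding the $c_j$ to $q$th roots of unity leaves an objective of at least $\operatorname{val}(\varphi)-O(\Lambda/q^2)$.

**Soundness: recovering the clock.** We may assume $\rho\le1$. By residual 2 and averaging, there is $\omega_0\in\Omega$ with two properties. The deterministic function $c=c_0(\cdot,\cdot,\omega_0)$ is within $O(\rho)$ of $c_0$. Also, residuals 1 and 3 are $O(\rho)$ at $\omega_0$.

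Fix a clock permutation $\pi=\pi_j$. At $\omega_0$, put $h=(U_jc)\overline{U_0c}$ and $h'=c_j\bar c$. For each $t$, taking norms in $y$,
$$\|h-h'\|_1\le\|U_jc-c_j\|_2+\|U_0c-c\|_2.$$
Apply (6) to $h-D_jh'$ and average the squares over $t$. This gives $\|D_jh\|^2\ge1-O(\rho)$.

Each frequency $\chi_{\pi u}\bar\chi_u$ has a unique representation of this kind, because $\pi u\ne u$. With $f_o(u)=|c[o+u,u]|^2$, we thus have
$$\sum_{o\in\mathbb Z_n}\langle f_o,f_o\circ\pi\rangle=\|D_jh\|^2\ge1-O(\rho).$$
The average $\bar A$ of the clock permutations is the tensor product of an expander with a 3-cycle. It satisfies
$$\langle f,\bar Af\rangle\le\tfrac12(\mathbb Ef)^2+\tfrac12\|f\|^2.$$
Since $0\le f_o\le1$ and $\sum_o\mathbb Ef_o\le1$, some $o$ has $\mathbb Ef_o\ge1-O(\rho)$. Translate $t$ so that $o=0$. Writing $\approx$ for an $L_2$ error of $O(\sqrt\rho)$, we conclude that
$$c_0\approx\phi(t)\chi_t(y)$$
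for a deterministic $\phi$ of modulus one.

**Soundness: recovering a strategy.** Put $s=\mathbb E_y\sigma$. Residuals 1, 4 and 5, together with (7), give $s\approx s\circ\pi_j$ for the variable permutations. By expansion, $s\approx\bar s$, where $\bar s$ averages $s$ over the occurrences of each variable. Residuals 6 and 7 then give
$$\sigma_j\approx(\epsilon\bar s)\circ\pi_j,\qquad\bar s(t)\approx R_t\bar s(t).$$

For a variable $v$ of level $i$ that is not a coin, put $x_v=\mathbb E_i\bar s_v$. For a coin, put
$$x_v=\frac{\Delta_i\bar s_v}{1+|\mathbb E_{i-1}\bar s_v|}.$$
Then $x_v$ is $\mathcal F_i$-measurable and lies in $[-1,1]$. For coins, $\mathbb E_{i-1}x_v=0$. Since $\mathbb E_{i-1}\bar s_v=\mathbb E_{i-1}(\bar s_v-\Delta_i\bar s_v)$, we also have $x_{v(t)}\approx\bar s(t)$. Variables with no occurrences get $x_v=0$.

Round each $x_v$ independently to a sign with that mean. Each coin is then unbiased given all variables of lower level. By backward induction, the expected fraction of satisfied clauses is at most $\operatorname{val}(\varphi)$.

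Each $\sigma_j$ differs from the corresponding rounded literal with probability $O(\sqrt\rho)$. The objective is therefore at most
$$\operatorname{val}(\varphi)+O(\sqrt\rho)-\Lambda\rho^2,$$
with an absolute implied constant. Choose $\Lambda$ large, and then $q$ large. ∎

## Appendix B. Reducing the alphabet to two symbols

We first construct a code that a convolution can synchronize. Identify $\Sigma$ with $\{0,\dots,s-1\}$, and put
$$M=16s^2,\qquad p_\alpha=2\alpha,\qquad q_\beta=2s(s+1+\beta).$$
The set $S$ of all $p_\alpha$ and $q_\beta$ lies in $[0,4s^2]$. Each difference $q_\beta-p_\alpha$ occurs exactly once among the differences of $S$.

For $w:\mathbb Z_{2L}\to\{\pm1\}$, put $w^\pm(x)=(w(x)\pm w(x+L))/2$. At each $x$ exactly one of these is nonzero. We regard $w^+$ as a function on $\mathbb Z_L$. Let $I=\{-M,\dots,2M-1\}$.

**Lemma 12.** *For large even $L$, there is a translation-invariant quadratic form whose set $\mathcal C$ of maximizers over $\{\pm1\}^{2L}$ has two properties.*

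1. *For every $w\in\mathcal C$, up to translation, reflection and sign, there is $\alpha$ with*
$$w^+=1_I-2\cdot1_{\{p_\alpha,q_\alpha\}}.\tag{8}$$
2. *For one fixed $w^-$, every $\alpha$ occurs in (8).*

*Proof.* On a finite set, lexicographic maximization of several forms is maximization of a suitable positive combination. We use four forms.

First maximize
$$\sin^2\!\Big(\frac\pi{2L}\Big)\Big|\sum_{0\le x<L}w^-(x)e^{i\pi x/L}\Big|^2+6M\Big(\frac\pi{2L}\Big)^2k,\qquad k=\sum_{x\in\mathbb Z_L}w^+(x)^2.$$
The sum consists of $L-k$ distinct $2L$th roots of unity. So the first term is at most $\cos^2(\pi k/2L)$, with equality exactly when the roots are consecutive. It remains to maximize
$$6Mk-(2L/\pi)^2\sin^2(\pi k/2L).$$
This is negative for $k>15M$, and for fixed $k$ it tends to $6Mk-k^2$ as $L\to\infty$. For large $L$ the unique optimum is $k=3M$. After translation, $w^+$ is supported on $I$ and has arbitrary signs there.

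Let $R(\ell)=\sum_xw^+(x)w^+(x+\ell)$. Second, maximize $\sum_{2M\le\ell<3M}R(\ell)$. This forces a common sign on the two outer thirds of $I$. Hence $w^+=\pm(1_I-2\cdot1_B)$ for an arbitrary $B\subseteq\{0,\dots,M-1\}$.

For $1\le\ell\le M$ and $0\le j\le M$,
$$R(\ell)=3M-\ell-4|B|+4|B\cap(B-\ell)|,$$
$$R(M+j)=2M-j-2|B\cap[0,M-1-j]|-2|B\cap[j,M-1]|.$$
So $|B|$, the pair counts $|B\cap(B-\ell)|$, and the sums $1_B(j)+1_B(M-1-j)$ are affine functions of the $R(\ell)$.

Third, minimize the number of points of $B$ outside $S\cup(M-1-S)$, plus the number of pairs whose distance is not of the form $q_\alpha-p_\alpha$. Fourth, maximize $|B|$. The sets $S$ and $M-1-S$ are more than $4s^2$ apart. The remaining sets $B$ are therefore exactly the $\{p_\alpha,q_\alpha\}$ and their reflections. ∎

*Proof of Theorem 3.* Start with the form $\langle\mathbf a,F\mathbf a\rangle$ of Lemma 11, with accuracy $\eta/2$. Consider functions $W:\mathbb Z_{2L}\times\Gamma\times\Omega\to\{\pm1\}$.

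Let $P$ project onto the odd frequencies of $\mathbb Z_{2L}$ and the frequencies $0$ and $L$. Thus $Pw$ records $w^-$, $\sum w^+$ and $\sum(-1)^xw^+(x)$. On $\mathcal C$, these determine the translation, the sign and the reflection in (8), respectively. For the last of these, note that $S$ consists of even numbers and $M-1-S$ of odd ones. None of the three quantities depends on $\alpha$.

Let $\Pi(W)$ be the average shortfall of the words $W(\cdot,g,\omega)$ in the form of Lemma 12, plus $\|PW-\mathbb E_{g,\omega}PW\|^2$. There are finitely many words. Changing a fraction $O(\Pi)$ of them therefore makes $\Pi$ vanish.

Define
$$Q(W)=\frac14\sum_{\alpha,\beta}\sum_{x\in\mathbb Z_L}\big\langle W^+(x+q_\beta-p_\alpha),\ F_{\beta\alpha}W^+(x)\big\rangle.$$
Every real scalar invariant form is preserved by translation, by a change of sign, and by $(x,g)\mapsto(-x,-g)$. So when $\Pi(W)=0$, we may assume that (8) holds at every $(g,\omega)$, with some letter $a(g,\omega)$.

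Expand $Q$ using (8). The terms involving $1_I$ sum to a computable bounded constant, because each word has two marked points and their shifts stay in $I$. By uniqueness of the differences, the other terms sum to $\langle\mathbf a,F\mathbf a\rangle$.

Every function $a$ arises in this way. Subtract the constant and apply the penalty principle. Since $\|W\|^2=1$, all constants can be written as invariant forms. ∎

## Appendix C. Proof of Lemma 4

Let $\Gamma=\mathbb Z_{Q_1}\times\dots\times\mathbb Z_{Q_k}$, with representatives $0\le g_j<Q_j$. Put
$$h=\lceil2kM/\varepsilon\rceil,\qquad R=\lceil8khM^2/\varepsilon^2\rceil,\qquad a_1=1,\qquad a_{j+1}=RQ_ja_j.$$
Write $a\cdot g=\sum_{j\le k}a_jg_j$. With $z$ the unit delay, define
$$\mathcal A(z)=\prod_{j=1}^k\Big(\frac1h\sum_{i=0}^{h-1}z^{iQ_ja_j}\Big),\qquad G(z)=\mathcal A(z)\sum_gG_g(z^{a_{k+1}})\,z^{a\cdot g}.$$
This system is stable and has polynomial size.

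**Upper bounds.** Let $w$ be periodic with $|w_t|\le1$, and let $v=\mathcal Aw$. Then $|v_t|\le1$ and $|v_t-v_{t-Q_ja_j}|\le2/h$. For each $t$ put
$$W_t(g,b)=v_{t+a\cdot g+a_{k+1}b}.$$
Each wraparound in a coordinate of $\Gamma$ causes an error of at most $2/h$. Hence
$$\big|(Gw)_{t+a\cdot g+a_{k+1}b}-(\mathcal GW_t)(g,b)\big|\le2kM/h\le\varepsilon.$$
Averaging over $t,g,b$ gives $\|Gw\|\le J^*(\mathcal G)^{1/2}+\varepsilon$. The same computation with periodic complex exponentials gives $\|G\|_\infty\le\|\mathcal G\|+\varepsilon$.

**Lower bound.** Given $W$, set $w_t=W(g(t),b(t))$, where
$$g_j(t)=\lfloor t/a_j\rfloor\bmod Q_j,\qquad b(t)=\lfloor t/a_{k+1}\rfloor.$$
Over a period, this pair is uniformly distributed.

For each $2\le j\le k+1$, the delays in $G$ that belong to indices below $j$ total at most $2ha_j/R$. If $t\bmod a_j\ge2ha_j/R$ for all these $j$, no borrow reaches the next coordinate. Then $(Gw)_t=(\mathcal GW)(g(t),b(t))$ exactly.

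This fails for at most a fraction $2kh/R$ of the times, and both sides are bounded by $M$. So $\|Gw\|\ge\|\mathcal GW\|-\varepsilon$. ∎

## Appendix D. Proof of Theorem 10

Apply Theorem 3 with $\eta=\eta_0/10$, taking $C_\eta\ge1$. Put $\mu=\eta/C_\eta^2$ and $G_i=I+\mu F_i$, and define
$$V(W)=\sum_i\|G_i\Delta_iW\|^2.$$
For $W$ with values $\pm1$,
$$0\le V(W)-1-2\mu\mathcal Q(W)\le\mu\eta.$$
By convexity, $V\le1+2\mu(\operatorname{val}(\varphi)+2\eta)$ whenever $|W|\le1$, in every scenario. Some $W$ in the coin scenario has $V\ge1+2\mu(\operatorname{val}(\varphi)-\eta)$. It remains to replace the $\Delta_i$ by causal filters.

**Filters.** Let
$$L_\ell=\big(1+(\ell-1)(1-Z)\big)^{-1}.$$
This is an average of delays with mean $\ell-1$. Both $L_\ell$ and $I-L_\ell$ are contractions.

Let $E_B$ average over consecutive blocks of length $B$. We take all periods to be multiples of the block lengths. Then
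$$\|(I-E_B)L_\ell\|\le\frac B{\ell-1},\qquad\|E_B(I-L_\ell)\|\le2\sqrt{\ell/B}.\tag{9}$$
The first bound follows from $\|(I-E_B)x\|\le B\|(I-Z)x\|$ and $(I-Z)L_\ell=(I-L_\ell)/(\ell-1)$. The second follows by averaging the bound $\|(I-Z^{\pm j})E_B\|\le2\sqrt{j/B}$. Both also hold with the factors in reverse order.

For a large even $R$, set $B_i=R^{4(r-i)}$ and
$$\beta_0=L_{RB_0},\qquad\beta_i=L_{RB_i}(I-L_{R^3B_i})\quad(i\ge1),\qquad\mathcal G=\sum_iG_i\beta_i.$$

**Soundness.** Each block of length $B_0$ is a scenario, with $\mathbb E_i=E_{B_i}$. By (9),
$$\|\beta_i-\Delta_i\beta_i\Delta_i\|=O(R^{-1/2}).\tag{10}$$
The $\Delta_i$ have orthogonal ranges and the $\beta_i$ are contractions. So $\|\mathcal GW\|$ exceeds the square root of the average of $V$ over these blocks by at most $O((r+1)R^{-1/2})$.

**Completeness.** Take $W$ in the coin scenario. At time $b$, give coin $i$ the value $(-1)^{\lfloor b/(R^2B_i)\rfloor}$. Over a period, the coins are independent and uniform.

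Let $W_i$ be the resulting time series of the $i$th martingale difference. For $i\ge1$, it is constant on blocks of length $R^2B_i$ and has mean zero on blocks of twice that length. The series $W_0$ is constant.

By (9), $\|\beta_iW_i-W_i\|=O(R^{-1/2})$. Also $W_i=\Delta_iW_i$ in the block scenario, so (10) gives $\|\beta_jW_i\|=O(R^{-1/2})$ for $j\ne i$. Hence
$$\|\mathcal GW\|\ge V(W)^{1/2}-O\big((r+1)^2R^{-1/2}\big).$$

Take $R$ to be a sufficiently large polynomial in $r$. The coefficients of the $\beta_i$ have polynomially many bits, and their impulse responses have $\ell_1$ norm at most $2$. Lemma 4 now produces, in polynomial time, a stable scalar system with
$$\big|J^*(G)-1-2\mu\operatorname{val}(\varphi)\big|\le6\mu\eta.$$
Since $\mu$ is an absolute constant, a sufficiently good constant-factor approximation of $J^*(G)$ determines $\operatorname{val}(\varphi)$ within $\pm\eta_0$. Theorem 2 completes the proof. ∎
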